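\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\ve}{\mathbf{e}_1}
\newcommand{\vD}{\bm{\Delta}}
\newcommand{\noise}{\bm{\varepsilon}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cl}{\mathcal{C}}
\newcommand{\ind}{\mathcal{I}}
\newcommand{\bd}{\partial\mathcal{F}}
\newcommand{\intr}{\overline{\partial\mathcal{F}}}
\newcommand{\qs}{q^{*}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\title{When is Network Lasso Accurate at the Nodes:\\ The Critical Exponent}
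\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The network Lasso (nLasso) learns a clustered, vector-valued graph signal from a few noisy labels.
Under the network compatibility condition (NCC) with constant $\rho>1$, the total variation of its error is known to be bounded by the $\ell_1$-norm of the noise.
We determine which higher moments of the error are controlled by the same condition.
The nLasso is stable in $\ell_q$ for $1\le q<\qs=2\rho(\rho+\sqrt{\rho^2-1})$, a range which always includes the mean squared error.
At $\qs$ it obeys a tail bound, which gives guarantees for single nodes and tolerates outliers of any size.
In every signal dimension $p\ge2$ the exponent $\qs$ is optimal, however nLasso is tuned.
We also show that the NCC is equivalent to the existence of one scalar network flow.
\end{abstract}

\section{Introduction}

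Many datasets come with a data graph, whose edges link data points that are expected to behave alike.
The labels of the data points form a graph signal, which is often close to constant on clusters but is observed at few nodes.
The network Lasso (nLasso) \cite{Hallac} fills in the missing values by balancing the fit to the observed labels against total variation (TV).

Jung, Tran and Mara \cite{JTM} introduced the network compatibility condition (NCC) to analyze nLasso for scalar signals.
Tran, Basirian and Jung \cite{TBJ} extended the analysis to vector-valued signals.
Their main theorem bounds the TV of the error, and they note that such a bound need not control the mean squared error.
Later results for regression and exponential families \cite{JT,Jung} are also stated in TV.
The node-wise guarantees of \cite{GTV} rest on further assumptions on the local losses and the clusters.
For scalar signals, mean squared error rates are known for TV denoising under random noise \cite{HR}, and the fitted values have exact minmax formulas \cite{CG}.
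These formulas rely on the ordering of the real line.

In this paper we keep the estimator and the hypothesis of \cite[Thm.~2]{TBJ} and strengthen its conclusion.
That theorem becomes the case $q=1$, with the same constant, of a family of bounds valid for all $q$ below a critical exponent $\qs>2$.
Alongside them we obtain bounds on the mean squared error and on the error at each node.
We then characterize the NCC by a single flow, which removes a factor $\sqrt p$ from the flow requirement of \cite{TBJ}.
Finally, we show that $\qs$ cannot be increased.
No such threshold exists for scalar signals.

\section{Problem Formulation}

We use the setting of \cite{TBJ}.
The data graph $\mathcal G=(\V,\E)$ is finite and undirected, with edge weights $W_{ij}>0$.
A graph signal $\vx[\cdot]$ assigns a vector $\vx[i]\in\mathbb R^p$ to each node.
Its TV over an edge set $\mathcal S\subseteq\E$ is
\[
\|\vx[\cdot]\|_{\mathcal S}:=\sum_{\{i,j\}\in\mathcal S}W_{ij}\|\vx[i]-\vx[j]\|_2 ,
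\]
and the same notation applies to scalar signals.
We write $\ind_\A$ for the indicator of $\A\subseteq\V$ and $\ve$ for the first unit vector.

The true signal is clustered with respect to a partition $\F$ of $\V$,
\begin{equation}\label{eq:model}
\vx[i]=\sum_{\cl\in\F}\va_{\cl}\,\ind_{\cl}[i],\qquad \va_\cl\in\mathbb R^p .
\end{equation}
The edges between different clusters form the boundary $\bd$, and $\intr:=\E\setminus\bd$.
We let $b_i$ be the total weight of the boundary edges at node $i$.

On a sampling set $\M\subseteq\V$ we are given labels $\vy[i]=\vx[i]+\noise[i]$, where the noise $\noise[i]$ is arbitrary.
The nLasso, which has no access to $\F$, returns
\begin{equation}\label{eq:nlasso}
\hat\vx[\cdot]\in\operatorname*{arg\,min}_{\vx'[\cdot]}F(\vx'),\qquad
F(\vx'):=\sum_{i\in\M}\|\vx'[i]-\vy[i]\|_1+\lambda\|\vx'[\cdot]\|_{\E}.
\end{equation}
We want to compare the error of a solution with the noise, and write
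\[
\vz[i]:=\hat\vx[i]-\vx[i],\qquad r_i:=\|\vz[i]\|_2,\qquad \nu_i:=\|\noise[i]\|_1 .
\]
For $q\ge1$, the signal $\vz^{(q)}[i]:=r_i^{q-1}\vz[i]$ has the direction of the error and magnitude $r_i^q$.
In particular, $\vz^{(1)}=\vz$.

\section{When is Network Lasso Accurate at the Nodes?}

Our only hypothesis is the NCC of \cite[Def.~1]{TBJ}. We write $\rho$ for the constant called $L/\sqrt p$ there.

\begin{definition}
The sampling set $\M$ satisfies the NCC with constants $K,\rho>0$ if every graph signal $\mathbf v[\cdot]$ obeys
\begin{equation}\label{eq:ncc}
\rho\|\mathbf v[\cdot]\|_{\bd}\le K\sum_{i\in\M}\|\mathbf v[i]\|_2+\|\mathbf v[\cdot]\|_{\intr}.
\end{equation}
\end{definition}

The NCC does not limit how many unlabelled nodes depend on one label, so errors outside $\M$ have to be weighted.

\begin{definition}
For $f:\V\to[0,\infty)$ let $\Phi(f):=K\sum_{i\in\M}f_i+\|f\|_{\intr}$.
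Node weights $\mu_i\ge0$ are admissible if $\sum_{i\in\V}\mu_if_i\le\Phi(f)$ for all such $f$.
\end{definition}

Since $\Phi(f)=\int_0^\infty\Phi(\ind_{\{f>t\}})\,dt$, admissibility is equivalent to the cut condition
\begin{equation}\label{eq:cut}
\sum_{i\in\A}\mu_i\le\Phi(\ind_\A)\quad\text{for all }\A\subseteq\V .
\end{equation}
Thus the largest admissible constant weight, and the largest admissible weight carried by node $i$ alone, are
\[
\gamma:=\min_{\A\neq\emptyset}\Phi(\ind_\A)/|\A|
\qquad\text{and}\qquad
\gamma_i:=\min_{\A\ni i}\Phi(\ind_\A)\ge\gamma .
\]
They are positive if every node is joined to a sampled node by a path inside its cluster.

For $\rho>1$ we set
\[
\qs:=2\rho\big(\rho+\sqrt{\rho^2-1}\big),\qquad
\beta:=\frac{2\rho}{\rho-1},\qquad
\delta_q:=\begin{cases}1,&1\le q\le2,\\ 2\sqrt{q-1}/q,&q>2.\end{cases}
\]
The function $\delta_q$ decreases strictly for $q\ge2$, and $\qs-1=(\rho+\sqrt{\rho^2-1})^2$.
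Hence $\rho\delta_{\qs}=1$, and $\rho\delta_q>1$ exactly when $q<\qs$.
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\vx[\cdot]$ be of the form \eqref{eq:model}, let $\M$ satisfy the NCC with $K>0$ and $\rho>1$, and let $\mu$ be admissible.
Every solution of \eqref{eq:nlasso} with $\lambda=1/K$ satisfies
\begin{align}
\sum_{i\in\M}r_i^q&\le\beta^q\sum_{i\in\M}\nu_i^q
&&(1\le q\le\qs),\label{eq:sample}\\
\sum_{i\in\V}\mu_ir_i^q&\le K\,\frac{2\rho\,\beta^{q-1}}{\rho\delta_q-1}\sum_{i\in\M}\nu_i^q
&&(1\le q<\qs),\label{eq:moment}\\
\|\vz^{(q)}[\cdot]\|_{\E}&\le K\,\frac{q+1}{2\sqrt q}\,\beta^{q-1}\Big(1+\frac4{\rho\delta_q-1}\Big)\sum_{i\in\M}\nu_i^q
&&(1\le q<\qs),\label{eq:tv}\\
\sum_{i:\,r_i\ge4\beta t}\mu_i&\le K\sum_{i\in\M}\min\Big\{\Big(\frac{\nu_i}t\Big)^{\qs},\ \frac{\nu_i}t,\ 4\beta\sqrt p\Big\}
&&(t>0).\label{eq:tail}
\end{align}
If $p=1$, then \eqref{eq:sample}--\eqref{eq:tv} hold for all $q\ge1$, with $\delta_q$ replaced by $1$.
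\end{theorem}

The proof tests the optimality conditions against nonlinear functions of the error, a device taken from elliptic regularity theory \cite{Moser}.
The constant $2\sqrt{q-1}/q$ is familiar from the $L^q$ theory of sub-Markovian semigroups \cite{LP}.

\begin{proof}
\emph{Step 1: an inequality for one edge.}
Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing, locally Lipschitz and piecewise $C^1$, with $\psi(0)=0$.
Suppose that $r\psi'(r)\le\kappa(r)\psi(r)$ for a step function $\kappa\ge1$. Define
\[
\phi(\va):=\psi(\|\va\|_2)\frac{\va}{\|\va\|_2},\qquad \phi(\mathbf 0):=\mathbf 0,\qquad
\chi(r):=\int_0^r\delta_{\kappa(\xi)}\psi'(\xi)\,d\xi .
\]
Given $\va\ne\va'$, let $\vu=(\va-\va')/\|\va-\va'\|_2$ and move along the segment $\va(\xi)=\va'+\xi\vu$.
Put $r=\|\va(\xi)\|_2$, $\vn=\va(\xi)/r$ and $c=\vu^T\vn=dr/d\xi$.
The map $\xi\mapsto\phi(\va(\xi))$ is Lipschitz, and outside finitely many points its derivative is
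\begin{equation}\label{eq:deriv}
\dot\phi=\psi'(r)\,c\,\vn+\frac{\psi(r)}r(\vu-c\,\vn).
\end{equation}
With $Q=\max\{\kappa(r),2\}$, the arithmetic-geometric mean inequality gives
\begin{equation}\label{eq:amgm}
\vu^T\dot\phi=\psi'(r)c^2+\frac{\psi(r)}r(1-c^2)
\ge\psi'(r)\frac{(Q-1)c^2+1}{Q}\ge\delta_{\kappa(r)}\psi'(r)|c| .
\end{equation}
The last expression is $|d\chi(r)/d\xi|$. Integrating along the segment, we get
\begin{equation}\label{eq:edge}
\vu^T\big(\phi(\va)-\phi(\va')\big)\ge\big|\chi(\|\va\|_2)-\chi(\|\va'\|_2)\big| .
\end{equation}
If $p=1$, then $c^2=1$ and \eqref{eq:edge} holds with $\psi$ in place of $\chi$.

\emph{Step 2: the optimality conditions.}
Since $\mathbf 0\in\partial F(\hat\vx)$, there are subgradients $\vs_i$ of $\|\cdot\|_1$ at $\vz[i]-\noise[i]$, and $\vu_{ij}=-\vu_{ji}$ of $\|\cdot\|_2$ at $\hat\vx[i]-\hat\vx[j]$, such that
\[
K\sum_{i\in\M}\vs_i^T\mathbf v[i]+\sum_{\{i,j\}\in\E}W_{ij}\vu_{ij}^T(\mathbf v[i]-\mathbf v[j])=0
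\]
for every signal $\mathbf v[\cdot]$. We choose $\mathbf v[i]=\phi(\vz[i])$ and set
\[
X:=\sum_{i\in\M}\vs_i^T\mathbf v[i],\qquad
D:=\sum_{\{i,j\}\in\intr}W_{ij}\vu_{ij}^T(\mathbf v[i]-\mathbf v[j]),\qquad
B:=\|\mathbf v[\cdot]\|_{\bd}.
\]
As $\|\vu_{ij}\|_2\le1$, we have $KX+D\le B$.
The triangle inequality gives $B\le\sum_ib_i\psi(r_i)$.
Applying \eqref{eq:ncc} to the signal $f_i\ind_\cl[i]\ve$ and summing over $\cl\in\F$ shows that
\begin{equation}\label{eq:hardy}
\rho\sum_{i\in\V}b_if_i\le\Phi(f)\quad\text{for all }f\ge0 .
\end{equation}
On an edge of $\intr$ we have $\hat\vx[i]-\hat\vx[j]=\vz[i]-\vz[j]$.
So either $\vz[i]=\vz[j]$ and the edge contributes nothing to $D$, or \eqref{eq:edge} applies with $\vu=\vu_{ij}$.
Writing $\psi(r)$ for the scalar signal $i\mapsto\psi(r_i)$, we conclude that
\begin{equation}\label{eq:master}
KX+\|\chi(r)\|_{\intr}\le KX+D\le B\le\Phi(\psi(r))/\rho .
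\end{equation}
Finally, $\vs_i^T\vz[i]=\|\vz[i]-\noise[i]\|_1+\vs_i^T\noise[i]$ and $\|\vs_i\|_\infty\le1$, so that
\begin{equation}\label{eq:loss}
\vs_i^T\vz[i]\ge\max\{r_i-2\nu_i,\ -\nu_i,\ -\sqrt p\,r_i\}.
\end{equation}

\emph{Step 3: moments.}
Take $\psi(r)=r^q$ and $\kappa=q$. Then $\chi=\delta_q\psi$ and $\mathbf v=\vz^{(q)}$. Let
\[
S:=\sum_{i\in\M}r_i^q,\qquad P:=\sum_{i\in\M}\nu_ir_i^{q-1},\qquad E:=\sum_{i\in\M}\nu_i^q,
\]
where $0^0=1$. By \eqref{eq:loss}, $X\ge\max\{S-2P,-P\}$. Hence \eqref{eq:master} yields
\begin{equation}\label{eq:power}
(1-1/\rho)KS+(\delta_q-1/\rho)\|\psi(r)\|_{\intr}\le2KP .
\end{equation}
For $q\le\qs$ the second term is nonnegative, so $S\le\beta P$.
H\"older's inequality gives $P\le E^{1/q}S^{1-1/q}\le E^{1/q}(\beta P)^{1-1/q}$.
Thus $P\le\beta^{q-1}E$, and \eqref{eq:sample} follows.

For $q<\qs$ we have $1/\rho<\delta_q\le1$, and \eqref{eq:power} implies
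\[
\Phi(\psi(r))\le\frac{2\rho KP}{\rho\delta_q-1}.
\]
This proves \eqref{eq:moment}, because $\mu$ is admissible.
By \eqref{eq:master}, we also have $B\le2KP/(\rho\delta_q-1)$ and $D\le KP+B$.

To pass from $D$ to the TV, let $Y=1+(q-1)c^2$.
By \eqref{eq:deriv}, $\vu^T\dot\phi=r^{q-1}Y$ and
\[
\|\dot\phi\|_2^2=r^{2q-2}\big((q+1)Y-q\big)\le r^{2q-2}\frac{(q+1)^2}{4q}Y^2 ,
\]
which is a case of Kantorovich's inequality.
Integration along each segment gives $\|\vz^{(q)}[\cdot]\|_{\intr}\le\frac{q+1}{2\sqrt q}D$. Therefore
\[
\|\vz^{(q)}[\cdot]\|_{\E}\le\frac{q+1}{2\sqrt q}(D+B)\le\frac{q+1}{2\sqrt q}\,KP\Big(1+\frac4{\rho\delta_q-1}\Big),
\]
which proves \eqref{eq:tv}. For $p=1$, the whole step is valid with $1$ in place of $\delta_q$, for every $q\ge1$.

\emph{Step 4: the tail.}
Let $t_0=2\beta t$ and $\psi=\psi_1+\psi_2$, where
\[
\psi_1(r)=\min\{r/t_0,1\}^{\qs},\qquad \psi_2(r)=\min\{(r/t_0-1)_+,1\}.
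\]
We may take $\kappa=\qs$ on $(0,t_0)$ and $\kappa=1$ beyond $t_0$. Then $\chi=\psi_1/\rho+\psi_2$.
Both $\psi_1$ and $\psi_2$ are nondecreasing, so the TV is additive on their nonnegative combinations.
The terms $\|\psi_1(r)\|_{\intr}/\rho$ at the two ends of \eqref{eq:master} therefore cancel.

For $i\in\M$ with $r_i>0$, put $m_i=2\beta\min\{\nu_i/r_i,\sqrt p\}$, and put $m_i=0$ if $r_i=0$.
By \eqref{eq:loss}, $X\ge\sum_{i\in\M}\psi(r_i)(1-m_i/\beta)$.
Since $1-1/\rho=2/\beta$, inequality \eqref{eq:master} gives
\[
2K\sum_{i\in\M}\psi(r_i)+2\|\psi_2(r)\|_{\intr}\le K\sum_{i\in\M}\psi(r_i)m_i .
\]
Now $\psi_2\le\psi$, and $\psi_2(r)=1$ for $r\ge4\beta t$. Hence
\[
\sum_{i:\,r_i\ge4\beta t}\mu_i\le\Phi(\psi_2(r))\le K\sum_{i\in\M}\psi(r_i)(m_i-1).
\]
A term of the last sum can be positive only if $0<r_i/t_0<\nu_i/t$.
For such $i$, the bound $\psi(r)\le\min\{(r/t_0)^{\qs},r/t_0,2\}$ gives both $\psi(r_i)m_i\le4\beta\sqrt p$ and
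\[
\psi(r_i)m_i\le\frac{\nu_i}t\cdot\frac{\psi(r_i)}{r_i/t_0}\le\frac{\nu_i}t\min\Big\{\Big(\frac{\nu_i}t\Big)^{\qs-1},1\Big\}.
\]
This proves \eqref{eq:tail}.
\end{proof}

For $q=1$ and $\rho=L/\sqrt p$, the bound \eqref{eq:tv} is precisely \cite[Thm.~2]{TBJ}.
Since $\qs>2$ for every $\rho>1$, the same hypothesis also controls the squared error. If $\gamma>0$, then
\[
\sum_{i\in\V}\|\hat\vx[i]-\vx[i]\|_2^2\le\Big(\frac{2\rho}{\rho-1}\Big)^2\frac K\gamma\sum_{i\in\M}\|\noise[i]\|_1^2 .
\]
The factor $K/\gamma$ is needed. On a connected graph with one cluster, one label and all weights at least $K$, nLasso copies the label to all $|\V|=K/\gamma$ nodes.

The tail bound gives a guarantee for a single node $i$ with $\gamma_i>0$.
Let $\mathcal O\subseteq\M$ be any set of at most $\gamma_i/(8\beta\sqrt pK)$ sampled nodes.
Taking $\mu=\gamma_i\ind_{\{i\}}$ and, if $r_i>0$, $t=r_i/(4\beta)$ in \eqref{eq:tail} yields
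\begin{equation}\label{eq:node}
\|\hat\vx[i]-\vx[i]\|_2\le4\beta\Big(\frac{2K}{\gamma_i}\sum_{j\in\M\setminus\mathcal O}\|\noise[j]\|_1^{\qs}\Big)^{1/\qs}.
\end{equation}
The labels in $\mathcal O$ may be arbitrarily wrong, whereas a single large outlier makes the bound for $q=1$ vacuous.
If all other labels are correct, then $\vx[i]$ is recovered exactly.

We next show how to verify the NCC and admissibility by network flows.
Flows were used as sufficient conditions in \cite{JTM,TBJ}, and a condition that can be checked by flow algorithms is given for scalar TV minimization in \cite{JHM}.

\begin{definition}
Node weights $\mu_i\ge0$ are routable if there is a scalar flow $h(i,j)=-h(j,i)$ on $\intr$, with $|h(i,j)|\le W_{ij}$, such that $\mu_i-\sum_jh(i,j)$ lies in $[0,K]$ for $i\in\M$ and vanishes for $i\notin\M$.
\end{definition}

\begin{lemma}\label{lem:flow}
Node weights are admissible if and only if they are routable.
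In every dimension $p$, the NCC holds with constants $K,\rho$ if and only if the weights $\rho b_i$ are routable.
\end{lemma}

\begin{proof}
Add to the graph $(\V,\intr)$ a source, with an arc of capacity $\mu_i$ to each node $i$, and a sink, with an arc of capacity $K$ from each sampled node.
The cut which puts $\A$ on the side of the source has capacity $\sum_{i\notin\A}\mu_i+\Phi(\ind_\A)$.
The maximum flow value equals the minimum cut capacity \cite{FF}.
So all source arcs can be saturated if and only if \eqref{eq:cut} holds, which is the first claim.

The NCC implies \eqref{eq:hardy}, which says that $\rho b$ is admissible.
Conversely, apply \eqref{eq:hardy} to $f_i=\|\mathbf v[i]\|_2$.
Since $\|\mathbf v[\cdot]\|_{\bd}\le\sum_ib_if_i$ and $\|f\|_{\intr}\le\|\mathbf v[\cdot]\|_{\intr}$, we obtain \eqref{eq:ncc}.
\end{proof}

According to \cite[Lem.~4]{TBJ}, suitable coordinate-wise flows of size $LW_{ij}$ across the boundary give the NCC with $\rho=L/\sqrt p$.
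Applying that result with $p=1$, and then Lemma~\ref{lem:flow}, gives $\rho=L$ in every dimension.
So $L>1$ suffices in place of $L>\sqrt p$.

The requirement $\rho>1$ cannot be relaxed.
Suppose that, for noiseless labels and $\lambda=1/K$, every signal \eqref{eq:model} is the unique solution of \eqref{eq:nlasso}.
Take the signal equal to $\mathbf 0$ on $\cl$ and $\ve$ elsewhere, and let $\emptyset\ne\A\subseteq\cl$.
Adding $\ind_\A\ve$ changes $F$ by $(\Phi(\ind_\A)-\sum_{i\in\A}b_i)/K$, which must be positive.
Both terms are additive over clusters, so $\rho b$ satisfies \eqref{eq:cut} for some $\rho>1$.

\section{When Does Network Lasso Amplify Noise?}

Our second main result shows that every range of exponents in Theorem~\ref{thm:main} ends at the right place.

\begin{theorem}\label{thm:sharp}
Let $p\ge2$, $K>0$, $\rho>1$, $q\ge\qs$ and $C>0$.
Each of the following holds for some data graph, signal \eqref{eq:model}, sampling set satisfying the NCC with constants $K,\rho$, and noise with $\nu_i\le\sqrt2$.
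\begin{enumerate}
\item[(a)] There are admissible weights $\mu$ such that, for every $\lambda>0$, every solution of \eqref{eq:nlasso} has
\[
\min\Big\{\sum_{i\in\V}\mu_ir_i^q,\ \|\vz^{(q)}[\cdot]\|_\E\Big\}>CK\sum_{i\in\M}\nu_i^q .
\]
\item[(b)] If $q>\qs$, then for every $\lambda>0$, every solution has $\gamma\max_{i\in\V}r_i^q>CK\sum_{i\in\M}\nu_i^q$.
\item[(c)] If $q>\qs$, then for $\lambda=1/K$, every solution has $r_i^q>C|\M|$ at a sampled node with $\noise[i]=\mathbf 0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We build a web of concentric layers whose true value is $\mathbf 0$.
The noise spreads out its innermost layer, and the pull of distant clusters then spreads each further layer by a fixed factor.
We identify the first two coordinates of $\mathbb R^p$ with $\mathbb C$.

\emph{Step 1: parameters.}
Let $c=\rho-\sqrt{\rho^2-1}\in(0,1)$, so that $1-c^2=2(1-\rho c)>0$ and $\qs=2\rho/c$.
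For a large odd integer $n$, put $\theta=2\pi/n$, $\omega=e^{\mathrm i\theta}$ and $R=\exp(\theta c/\sqrt{1-c^2})$. Define
\[
c_+=\frac{R-\cos\theta}{|R-\omega|},\qquad
c_-=\frac{R\cos\theta-1}{|R-\omega|},\qquad
\sigma=\frac{1-\rho c_+}{1-\rho c_-}.
\]
As $n\to\infty$, we have $|R-\omega|\sim\theta/\sqrt{1-c^2}$, $c_\pm\to c$ and
\[
c_+-c_-=\frac{(R+1)(1-\cos\theta)}{|R-\omega|}\sim\theta\sqrt{1-c^2}.
\]
For large $n$, therefore, $0<c_-<c_+<1/\rho$ and $0<\sigma<1$. Moreover,
\[
\frac{1-\sigma}{\ln R}=\frac{\rho(c_+-c_-)}{(1-\rho c_-)\ln R}\longrightarrow\frac{\rho(1-c^2)}{c(1-\rho c)}=\qs .
\]
Writing $\sigma=R^{-q_n}$, we get $q_n\to\qs$. We may also assume $1-\sigma\ge\ln R$.

\emph{Step 2: the graph.}
Fix a height $H\ge1$. Let $w_k=\sigma^kK/4$ for $0\le k<H$, and $w_H=0$.
One cluster, the web, consists of the nodes $(k,m)$ with $0\le k\le H$ and $m\in\mathbb Z/n\mathbb Z$.
For $k<H$, join $(k,m)$ to both nodes $(k+1,m\pm1)$ with weight $w_k$.
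Every other cluster is a single node $o_m$, called an anchor. For $1\le k\le H$, join $o_m$ to $(k,m)$ with weight
\[
\alpha_k:=2(w_{k-1}c_+-w_kc_-)>0 .
\]
The sampling set consists of the $n$ nodes $(0,m)$ and the $n$ anchors.

Since $\rho(c_+-\sigma c_-)=1-\sigma$ and $\rho c_+<1$, we have
\begin{equation}\label{eq:alpha}
\rho\alpha_k\le2(w_{k-1}-w_k),\qquad\text{hence}\qquad \bar\alpha:=\sum_{k=1}^H\alpha_k\le\frac K{2\rho}.
\end{equation}
Also, $\bar\alpha=2w_0c_++2(c_+-c_-)\sum_{k=1}^{H}w_k>2w_0c_-$.

Set $\mu_{(k,m)}=2(w_{k-1}-w_k)$ for $k\ge1$, and $\mu_i=K/2$ on $\M$.
These weights are routable, by saturating every web edge in the direction of layer $0$.
By \eqref{eq:alpha}, $\rho b_i\le\mu_i$ for all $i$. Lemma~\ref{lem:flow} thus gives the NCC, as well as
\begin{equation}\label{eq:gamma}
\gamma\ge\min_i\mu_i\ge(1-\sigma)\sigma^{H-1}K/2 .
\end{equation}

The true signal is $\mathbf 0$ on the web and $T\omega^m$ at $o_m$, where $T\ge2R^H$ will be chosen last.
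The noise is $\omega^m$ at $(0,m)$ and $\mathbf 0$ at the anchors. Hence $\sum_{i\in\M}\nu_i^q\le2^{q/2}n$.

\emph{Step 3: solutions for $\lambda\le1/\bar\alpha$.}
Define $\vx^\circ[(k,m)]=R^k\omega^m$ and $\vx^\circ[o_m]=T\omega^m$. This signal agrees with all labels.
Let $\vu_{ij}$ be the unit vector along $\vx^\circ[i]-\vx^\circ[j]$, and let $\vg_i=\sum_jW_{ij}\vu_{ij}$.
At $(k,m)$, the two unit vectors of the edges to layer $k-1$ add up to $2c_+\omega^m$.
Those of the edges to layer $k+1$ add up to $-2c_-\omega^m$, and that of the anchor edge is $-\omega^m$.
By the choice of $\alpha_k$,
\[
\vg_{(k,m)}=\mathbf 0\quad(k\ge1),\qquad \vg_{(0,m)}=-2w_0c_-\omega^m,\qquad \vg_{o_m}=\bar\alpha\,\omega^m .
\]
Consequently, every signal $\vx'=\vx^\circ+\vD$ satisfies
\begin{equation}\label{eq:cert}
\begin{split}
F(\vx')-F(\vx^\circ)={}&\sum_{i\in\M}\big(\|\vD[i]\|_1+\lambda\vg_i^T\vD[i]\big)\\
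&+\lambda\sum_{\{i,j\}\in\E}W_{ij}\big(\|\vx'[i]-\vx'[j]\|_2-\vu_{ij}^T(\vx'[i]-\vx'[j])\big).
\end{split}
\end{equation}
All terms are nonnegative, so they all vanish when $\vx'$ is a solution.
Then $\vD=\mathbf 0$ on layer $0$, where $\lambda\|\vg_i\|_2<1$, and $\vD[i]-\vD[j]$ is a real multiple of $\vu_{ij}$ on every edge.
If $\vD=\mathbf 0$ on layer $k-1$, then $\vD[(k,m)]$ is a real multiple of both $\omega^m(R-\omega)$ and $\omega^m(R-\omega^{-1})$.
These vectors are linearly independent over $\mathbb R$, so $\vD[(k,m)]=\mathbf 0$.
By induction, every solution has
\begin{equation}\label{eq:growth}
r_{(k,m)}=R^k\qquad(0\le k\le H).
\end{equation}
Summing over the web nodes, and over the $2n$ edges between consecutive layers, gives
\[
\sum_{i\in\V}\mu_ir_i^q\ge\frac{nK}2(1-\sigma)\sum_{k=0}^{H-1}(\sigma R^q)^k,\qquad
\|\vz^{(q)}[\cdot]\|_\E\ge\frac{nK}2(R^q-1)\sum_{k=0}^{H-1}(\sigma R^q)^k .
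\]
Since $q\ge\qs$, both quantities are at least $nKG/2$, where
\[
G:=\ln R\sum_{k=0}^{H-1}R^{-k|q_n-\qs|}.
\]

\emph{Step 4: solutions for $\lambda>1/\bar\alpha$.}
The objective $F$ is invariant under the reflection which replaces $m$ by $-m$ and changes the sign of all coordinates but the first.
By convexity, the average of a solution $\hat\vx$ and its reflection is a solution.
At the nodes with $m=0$, this average equals $\hat x_1[i]\ve$.

Suppose that $\hat x_1[o_0]>\hat x_1[(k,0)]$ for all $k\ge1$.
Decreasing the first coordinate of the average at $o_0$ by a small $\xi>0$ would then change $F$ by at most $\xi(1-\lambda\bar\alpha)<0$, which is impossible.
Hence $\hat x_1[(k,0)]\ge\hat x_1[o_0]$ for some $k\ge1$, that is, $z_1[(k,0)]-z_1[o_0]\ge T$.

At most length $2$ of the segment between these two error vectors lies in the unit ball.
Outside the ball, the identity in \eqref{eq:amgm} with $\psi(r)=r^q$ gives $\vu^T\dot\phi\ge1$. It follows that
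\begin{equation}\label{eq:large}
\max_ir_i\ge T/2,\qquad
\sum_{i\in\V}\mu_ir_i^q\ge(T/2)^q\min_i\mu_i,\qquad
\|\vz^{(q)}[\cdot]\|_\E\ge(T-2)\min_k\alpha_k .
\end{equation}

\emph{Step 5: proof of (a) and (b).}
As $H\to\infty$, the limit of $G$ is at least $1/|q_n-\qs|\in(0,\infty]$.
Choose first $n$ and then $H$ such that $G>2^{1+q/2}C$. This gives (a) for $\lambda\le1/\bar\alpha$.
The graph, the weights $\mu$ and the noise do not depend on $T$, so by \eqref{eq:large} a large $T$ covers all other $\lambda$.

For (b), fix $n$ with $q_n<q$. By \eqref{eq:growth} and \eqref{eq:large}, $\max_ir_i\ge R^H$ for every $\lambda>0$.
By \eqref{eq:gamma}, $\gamma R^{Hq}\ge(1-\sigma)R^{H(q-q_n)}K/2$, which tends to infinity with $H$.

\emph{Step 6: proof of (c).}
Fix $n$ with $q_n<q$, and let $J=\lceil2\rho\sigma^{1-H}/(1-\rho c_+)\rceil$.
Replace each sampled node by $J$ twins, each with the cluster, value, label and edges of the original.
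Multiply the weights of all edges between unsampled nodes by $J$.
Then add $i^*=(H,0)$ to $\M$, with its correct label $\mathbf 0$.
Finally, add $K/J$ to the weight of each edge between $i^*$ and a twin of $o_0$.

By the choice of $J$, \eqref{eq:alpha} remains true with $\alpha_H+K/J$ in place of $\alpha_H$.
So the new weights $\rho b_i$ are at most $J\mu_i$ on the layers $k\ge1$, and at most $K/2$ on the twins.
These upper bounds are routable as in Step~2, and the NCC holds.

Give every twin the value of $\vx^\circ$ at its original. Now $\vg_i=\mathbf 0$ outside $\M$, $\|\vg_i\|_2<K$ on the twins, and $\vg_{i^*}=-K\ve$.
For $\lambda=1/K$, identity \eqref{eq:cert} therefore holds with the term for $i^*$ replaced by $\|\vx'[i^*]\|_1-x'_1[i^*]\ge0$.
The induction of Step~3 gives $r_{i^*}=R^H$ for every solution.
Since $|\M|=2nJ+1=O(R^{Hq_n})$, the ratio $r_{i^*}^q/|\M|$ tends to infinity with $H$.
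\end{proof}

By (a), the bounds \eqref{eq:moment} and \eqref{eq:tv} fail at $q=\qs$ with any constant.
By (b), the exponent $\qs$ in \eqref{eq:tail} and \eqref{eq:node} cannot be increased.
By (c) and \eqref{eq:sample}, for $\lambda=1/K$ and noise with $\nu_i\le\sqrt2$, the largest error at a sampled node is $O(|\M|^{1/\qs})$, and no smaller power of $|\M|$ will do.
These statements concern exponents under worst-case noise. We do not claim that the constants in Theorem~\ref{thm:main} are optimal.

The threshold is caused by the Euclidean norm in the TV.
With the $\ell_1$-norm in its place, \eqref{eq:nlasso} splits into $p$ scalar problems, each of which is stable for all $q$ by Lemma~\ref{lem:flow} and Theorem~\ref{thm:main}.
This contrast parallels the one between scalar elliptic equations and elliptic systems, for which De Giorgi found unbounded solutions \cite{DG}.

\end{document}
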